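\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{C}}
\newcommand{\rsigma}{\widetilde{\sigma}}
\newcommand{\SoundStatement}{Let $N$ be a DNN whose hidden activation
functions $\sigma_1,\ldots,\sigma_{n-1}$ are each (i)~one-signed and
(ii)~satisfy the WIVP. Then, for any layer-wise partitioning and any weight
set abstract domains, the layer-wise abstraction $T$ over-approximates $N$.}

\begin{document}
\title{Soundness of Abstract Neural Networks by Regrouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
    Merging nodes of a Deep Neural Network (DNN) yields a smaller Abstract
    Neural Network (ANN), whose weight matrices range over sets. Sotoudeh and
    Thakur proved that the ANN over-approximates the DNN, in every abstract
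    domain, if the activation functions are non-negative and have a weakened
    intermediate value property. This paper gives a simpler proof. Moving the
    parentheses in the expression for the merged network turns it into the
    original network, with the original weights, but with set-valued
    activations. The two hypotheses say that each such set contains the true
    value. No simulation of one network by the other has to be constructed.
    The argument also covers non-positive activations and arbitrary output
    activations, and it describes the ANN exactly in the powerset domain.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

The cost of verifying a Deep Neural Network (DNN) grows quickly with its size,
so it is attractive to verify a smaller network whose possible outputs include
the true one. Prabhakar and Rahimi Afzal~\cite{inn} obtained such networks for
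ReLU activations by merging nodes and labelling edges with intervals. Sotoudeh
and Thakur~\cite{ann} extended the construction to arbitrary abstract domains
and called the results \emph{Abstract Neural Networks} (ANNs). Their main
theorem~\cite[Theorem~2]{ann} states that it is sound for all non-negative
activation functions with the \emph{Weakened Intermediate Value Property}
(WIVP).

Both proofs compare the two networks one weight matrix at a time. The networks
have different widths, so both proofs must relate their hidden vectors and
then show that some choice of abstract weights carries the relation across
each layer. In~\cite{ann} this takes two kinds of representative, an
algorithm for instantiating weights, two lemmas, and an induction.

In this work, we make the comparison one \emph{activation function} at a time.
Merging narrows a layer just before its activation and widens it again just
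afterwards. Taken together, these three steps map the original space to
itself, so they can be compared directly with the original activation. The
comparison is a three-sentence lemma in which no weights appear, and the
theorem follows by associativity.

\subsubsection{Outline}
Section~\ref{sec:Motivation} shows the idea on a small network.
Section~\ref{sec:Preliminaries} fixes notation, and
Section~\ref{sec:Abstraction} recalls the construction and states the
theorems. Section~\ref{sec:Proof} contains the whole soundness proof.
Section~\ref{sec:Related} compares it with earlier work, and
Section~\ref{sec:Conclusion} closes with further questions.

\section{Motivation}
\label{sec:Motivation}

\begin{figure}[t]
    \centering
    \begin{tikzpicture}[scale=0.42]
        \filldraw[fill=black!12] (2,0) -- (6,0) -- (0,6) -- (0,2) -- cycle;
        \draw[->] (0,0) -- (7,0) node[right] {$u_1$};
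        \draw[->] (0,0) -- (0,7) node[above] {$u_2$};
        \foreach \k in {2,6}{
            \node[below] at (\k,0) {$\k$};
            \node[left] at (0,\k) {$\k$};
        }
        \fill (1,3) circle (4pt) node[below right] {\scriptsize$(1,3)$};
    \end{tikzpicture}
    \caption{Merging two nodes has the effect of replacing the hidden vector
    $(1,3)^T$ by the shaded set.}
    \label{fig:Trapezoid}
\end{figure}

Consider $N(x)=W_2\ReLU(W_1x)$, where $W_1=(1,3)^T$, the matrix $W_2$ has two
columns, and $\ReLU(t)=\max(t,0)$. When the two hidden nodes are merged, the
new node may use any convex combination $d^TW_1$ of their incoming weights,
and twice any convex combination $W_2c$ of their outgoing weights. Its output
can be parenthesized in two ways:
\[
    (2W_2c)\,\ReLU\big((d^TW_1)\,x\big)
    \;=\;
    W_2\,\big(2c\,\ReLU(d^Tw)\big),
    \qquad w=W_1x.
\]
On the left is a narrow network with new weights. On the right is the original
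network with a new hidden vector $u=2c\,\ReLU(d^Tw)$.

Take $x=1$. The choice of $d$ sets $u_1+u_2$ to any value in $[2,6]$, and the
choice of $c$ splits that total into any two non-negative parts. So $u$ ranges
over the trapezoid in Figure~\ref{fig:Trapezoid}. The true hidden vector
$(1,3)^T$ lies in it, and therefore the merged network can output $N(1)$,
whatever $W_2$ is.

\section{Preliminaries}
\label{sec:Preliminaries}

The numbered definitions in this section and the next are those of~\cite{ann},
in more compact notation.

Juxtaposition denotes composition. A function $\sigma:\R\to\R$ acts on vectors
entry by entry, and a set $X$ of matrices acts as the set-valued map
$v\mapsto\{Hv\mid H\in X\}$. Set-valued maps compose as relations,
$(FG)(v)=\bigcup_{u\in G(v)}F(u)$, with functions treated as
singleton-valued. Composition is associative, and enlarging a factor can only
enlarge the composite.

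\begin{definition}
    A \emph{DNN} with layer sizes $s_0,\ldots,s_n$ consists of matrices
    $W_i\in\R^{s_i\times s_{i-1}}$ and \emph{activation functions}
    $\sigma_i:\R\to\R$ for $1\le i\le n$. It computes
    $N=\sigma_nW_n\cdots\sigma_1W_1$.
\end{definition}

\begin{definition}
    A \emph{weight set abstract domain} is a lattice joined by a Galois
    connection $(\alpha,\gamma)$ to the powerset of the matrices of some fixed
    shape. An \emph{ANN} has an element $A_i$ of such a domain in place of
    each weight matrix, and computes the set-valued map
    $T=\sigma_n\,\gamma_n(A_n)\cdots\sigma_1\,\gamma_1(A_1)$.
    It \emph{over-approximates} $N$ if $N(v)\in T(v)$ for all $v\in\R^{s_0}$.
\end{definition}

The only property of Galois connections needed below is
$X\subseteq\gamma(\alpha(X))$.

A \emph{probability vector} has non-negative entries with sum $1$. A vector or
real function is \emph{one-signed} if its values are all non-negative or all
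non-positive. We write $\min w$, $\max w$, and $\mean w$ for the least,
greatest, and average entry of $w$, and $w_B$ for its restriction to an index
set $B$.

\section{Layer-Wise Abstraction}
\label{sec:Abstraction}

\subsection{Merging Nodes}

\begin{definition}
    Let $\mathcal P$ partition $\{1,\ldots,s\}$ into non-empty blocks
    $B_1,\ldots,B_k$. A \emph{partitioning combination matrix} (PCM) is an
    $s\times k$ matrix whose $j$th column is a probability vector supported in
    $B_j$, for each $j$. We write $\PC$ for the set of PCMs, $\PC^T$ for the
    set of their transposes, and $S=\mathrm{diag}(|B_1|,\ldots,|B_k|)$.
\end{definition}

\begin{definition}
    \label{def:Abstraction}
    A \emph{layer-wise partitioning} of $N$ is a choice of a partitioning
    $\mathcal P_i$ of $\{1,\ldots,s_i\}$, with associated $\PC_i$ and $S_i$,
    for $0\le i\le n$. Inputs and outputs stay unmerged and in their order, so
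    $\PC_0=\{I\}$, $S_0=I$, and $\PC_n=\{I\}$. Given a domain for each layer,
    the \emph{layer-wise abstraction} of $N$ is the ANN $T$ with the same
    activation functions and with $A_i=\alpha_i(M_i)$, where
    \[
        M_i=\PC_i^T\,W_i\,\PC_{i-1}S_{i-1}
           =\{D^TW_i\,C\,S_{i-1}\mid D\in\PC_i,\ C\in\PC_{i-1}\}.
    \]
\end{definition}

This $T$ is the output of $\mathrm{AbstractLayerWise}$
\cite[Algorithms~1 and~3]{ann}. The operation $\mathrm{ScaleCols}$ used there
is right multiplication by $S_{i-1}$.

\subsection{Conditions for Soundness}

\begin{definition}
    A function $\sigma:\R\to\R$ satisfies the \emph{WIVP} if
    $\mean\sigma(w)\in\sigma([\min w,\max w])$ for all $m\ge1$ and $w\in\R^m$.
\end{definition}

For example, continuous functions satisfy it by the intermediate value
theorem.

\begin{theorem}
    \label{thm:Sound}
    \SoundStatement
\end{theorem}

Theorem~2 of~\cite{ann} is the case in which all of $\sigma_1,\ldots,\sigma_n$
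are non-negative and satisfy the WIVP. As there, the activations need not be
continuous or monotone, the domains need not be convex, and the input is
arbitrary.

In the form above, the hypotheses match the following known converse exactly.
Call a domain \emph{at least as precise as intervals} if $\gamma(\alpha(X))$
always lies in the entrywise interval hull of $X$.

\begin{theorem}[{\cite[Theorems~3 and~5]{ann}}]
    \label{thm:Necessary}
    Suppose $\sigma$ is not one-signed or fails the WIVP. Then there are a
    two-layer DNN $N$, with hidden activation $\sigma$ and identity output
    activation, and a layer-wise partitioning such that $T$ fails to
    over-approximate $N$ whenever the domains are at least as precise as
    intervals.
\end{theorem}

For completeness, Appendix~\ref{app:Necessary} derives both necessary
conditions from one network. Nothing in the soundness proof depends on it.

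\section{Proof of Sufficient Conditions}
\label{sec:Proof}

\subsection{Relaxed Activation Functions}

\begin{definition}
    The \emph{relaxation} of $\sigma:\R\to\R$ under a partitioning
    $\mathcal P$ is $\rsigma=\PC\,S\,\sigma\,\PC^T$. That is,
    $\rsigma(w)=\{C\,S\,\sigma(D^Tw)\mid C,D\in\PC\}$.
\end{definition}

Figure~\ref{fig:Trapezoid} shows $\rsigma((1,3)^T)$ for $\sigma=\ReLU$ and a
single block. The general description requires no assumption on $\sigma$.

\begin{lemma}
    \label{lem:Relaxation}
    We have $u\in\rsigma(w)$ if and only if, for every block $B$,
    \[
        \textup{(i) } u_B \text{ is one-signed,}
        \qquad\text{and}\qquad
        \textup{(ii) } \mean u_B\in\sigma([\min w_B,\max w_B]).
    \]
\end{lemma}
\begin{proof}
    On a block $B$, the equation $u=C\,S\,\sigma(D^Tw)$ reads
    \[
        u_B=|B|\,\sigma(d^Tw_B)\,c,
    \]
    where the probability vectors $c,d\in\R^B$ are chosen freely and
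    separately for each block. A vector equals $tc$ for some probability
    vector $c$ exactly when it is one-signed with sum $t$ (divide by $t$; if
    $t=0$, the vector is zero and any $c$ will do). Finally, the possible
    values of $d^Tw_B$ are exactly the points of $[\min w_B,\max w_B]$.
    \qed
\end{proof}

\subsection{Proof of Soundness Theorem}

\noindent\textbf{Theorem~\ref{thm:Sound}.} \emph{\SoundStatement}

\begin{proof}
    For $0<i<n$, hypotheses (i) and (ii) give conditions (i) and (ii) of
    Lemma~\ref{lem:Relaxation} with $u=\sigma_i(w)$. Hence
    $\sigma_i(w)\in\rsigma_i(w)$ for every $w$, where
    $\rsigma_i=\PC_iS_i\sigma_i\PC_i^T$. Enlarging each hidden $\sigma_i$ to
    $\rsigma_i$ gives
    \begin{align*}
        N(v)
        &\in \sigma_nW_n\,(\PC_{n-1}S_{n-1}\sigma_{n-1}\PC_{n-1}^T)\,W_{n-1}
             \cdots W_2\,(\PC_1S_1\sigma_1\PC_1^T)\,W_1\,v\\
        &=   \sigma_n\,(\PC_n^TW_n\PC_{n-1}S_{n-1})\,\sigma_{n-1}
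             \cdots \sigma_1\,(\PC_1^TW_1\PC_0S_0)\,v\\
        &\subseteq T(v).
    \end{align*}
    The equality inserts the identity maps $\PC_n^T$ and $\PC_0S_0$ and moves
    the parentheses. The new groups are the sets $M_i$, and the last step is
    $M_i\subseteq\gamma_i(\alpha_i(M_i))$.
    \qed
\end{proof}

\begin{remark}
    \label{rmk:Exact}
    In the powerset domain, where $\gamma(\alpha(X))=X$, the last step is an
    equality. The regrouping uses no hypothesis, so for \emph{arbitrary}
    activation functions the powerset ANN is exactly
    \[
        T=\sigma_nW_n\,\rsigma_{n-1}W_{n-1}\cdots\rsigma_1W_1.
    \]
    Taking $n=2$, with $W_1$, $W_2$, and $\sigma_2$ the identity, shows that
    $\sigma(w)\in\rsigma(w)$ is itself a special case of
    Theorem~\ref{thm:Sound}. Thus the one fact we prove about activations is a
    fact that every proof must establish.
\end{remark}

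\begin{remark}
    The proof never uses linearity of $W_i$. For an affine layer
    $x\mapsto W_ix+b_i$ it applies unchanged, with $M_i$ the set of maps
    $x\mapsto D^TW_iCS_{i-1}x+D^Tb_i$. Biases therefore need no separate
    argument.
\end{remark}

\section{Related Work}
\label{sec:Related}

The closest work is that of Sotoudeh and Thakur~\cite{ann}. The framework, the
WIVP, and the soundness theorem are theirs, and our relaxation of their
hypotheses is minor. To our knowledge, theirs is the only earlier proof at this
generality. It assigns a box of convex representatives to each pre-activation
vector and a mean representative to each post-activation vector. Their Lemma~2
finds a point of the box that the activation sends to the mean. Their
Algorithm~4 builds a merged weight matrix, and their Lemma~1 verifies that it
sends the previous mean to that point. An induction then carries the means
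through the network.

The two elementary facts in our Lemma~\ref{lem:Relaxation}, normalizing a
one-signed vector and writing a point of an interval as a convex combination,
also underlie their Algorithm~4, and we do not claim them as new. What is new
is the decomposition. They pair the PCMs on either side of a weight matrix,
which belong to different partitionings. We pair those on either side of an
activation, which belong to the same one. This removes the weights from the
lemma, and it removes the instantiation algorithm, its correctness proof, and
the invariant linking the two networks. It also yields the equality in
Remark~\ref{rmk:Exact}, where a simulation gives a membership.

Boundary cases become simpler as well. Algorithm~4 of~\cite{ann} divides by the
sum of the values in a block, which vanishes on an inactive ReLU block, and by
$\max w_B-\min w_B$, which vanishes on a singleton. It also expects a
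non-negative vector, which the network input need not be. Each of these is
easily repaired by an extra case. Here only the first arises, as the case $t=0$
of Lemma~\ref{lem:Relaxation}.

Prabhakar and Rahimi Afzal~\cite{inn} introduced the scaling by block sizes and
observed that a merged node should carry the average of its block. Their proof,
for ReLU and intervals, splits the abstraction of a layer into a left and a
right step and propagates sets of abstract valuations through both. They
attribute its difficulty to the lack of a straightforward relation between
concrete and abstract states. Regrouping avoids the need for one.

Composing over-approximations factor by factor is standard in abstract
interpretation~\cite{cousot}. Absorbing a matrix that stands beside an
activation into the adjacent weights is familiar from compression and model
merging. Kim et al.~\cite{kim} pull a non-negative scaling matrix through a
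ReLU into the next layer, and Stoica et al.~\cite{zipit} fold merge and unmerge
matrices into neighboring weights. Those works fix the matrices and obtain an
approximation. Letting the matrices range over all PCMs is what gives an
inclusion here. Other sound reductions, such as those of Elboher et
al.~\cite{elboher} and Ladner and Althoff~\cite{ladner}, construct different
abstract networks and do not address Theorem~\ref{thm:Sound}.

\section{Conclusion and Future Directions}
\label{sec:Conclusion}

Before an abstract domain is applied, merging nodes is the same as keeping the
weights and relaxing the activations. Soundness follows because each
activation is contained in its relaxation.

This view separates two sources of imprecision. The first, from $\sigma_i$ to
$\rsigma_i$, is described exactly by Lemma~\ref{lem:Relaxation} and might guide
the choice of partitioning. The second, from $M_i$ to
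$\gamma_i(\alpha_i(M_i))$, depends on the domain, and we have not quantified
it. The regrouping also makes no use of the fact that activations act entry by
entry. For operations such as MaxPool, which Sotoudeh and Thakur raise as future
work, the task is therefore to find a narrower operation whose relaxation
contains the original one.

\appendix
\section{Proof of Theorem~\ref{thm:Necessary}}
\label{app:Necessary}

The network below stacks the output matrices of the two counterexamples
in~\cite{ann}.

\begin{proof}
    By assumption, there is some $w\in\R^m$ for which $\sigma(w)$ is not
    one-signed or $\mean\sigma(w)\notin\sigma([\min w,\max w])$. With
    $\mathbf 1$ the all-ones vector, let
    \[
        N(x)=\begin{bmatrix}I\\ \mathbf 1^T\end{bmatrix}\sigma(wx),
        \qquad x\in\R,
    \]
    and put all $m$ hidden nodes in one block. Then $M_1=[\min w,\max w]$, and
    every member of $M_2$ is a non-negative column with last entry $m$. These
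    are bounds on individual entries, so they still hold on the interval
    hulls, and hence on $\gamma_1(A_1)$ and $\gamma_2(A_2)$.

    If $N(1)\in T(1)$, there are therefore $b\in[\min w,\max w]$ and a
    non-negative $h\in\R^m$ with
    \[
        \sigma(w)=\sigma(b)\,h
        \qquad\text{and}\qquad
        \mathbf 1^T\sigma(w)=m\,\sigma(b).
    \]
    So $\sigma(w)$ is one-signed with mean $\sigma(b)$, contrary to the choice
    of $w$.
    \qed
\end{proof}

\end{document}
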